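# Multiscale Rank-One Value Iteration: Planning at the Mixing Rate of a Single Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-one modified value iteration (R1-VI) solves a $\gamma$-discounted Markov decision process with guaranteed linear rate $\gamma$. We give a randomized variant with the same cost per iteration that keeps this guarantee and also converges, in expectation, at the rate $1-1/\widetilde O(\tau)$, where $\tau$ is the mixing time of *one* optimal policy. The bound holds for every finite model and every initial point. Nothing is assumed about the other policies, the action gaps, the chain structure or the stationary distributions, and the algorithm is not given $\tau$. A model with $N$ nonzero transition probabilities is therefore solved to high precision in $\widetilde O(\tau N)$ operations in total. More generally, for any prescribed $\tau$, this much work finds a policy that is within $\varepsilon$ of, or better than, every policy with mixing time at most $\tau$. In contrast, R1-VI and the accelerated first-order methods can need a number of iterations linear in the number of states, even when the optimal transition matrix has rank one.

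## 1. Introduction

Value iteration (VI) computes the optimal value function $v^\star$ of a discounted Markov decision process (MDP) by repeatedly applying the Bellman operator $\mathbf T$. Its iterations are cheap, but their number grows with the horizon $H=1/(1-\gamma)$. Kolarijani, Ok, Mohajerin Esfahani and Sharif Kolarijani [1] replace the transition matrix in the policy iteration step by a rank-one matrix $\mathbf 1d_k^\top$, where $d_k$ tracks a stationary distribution of the greedy policy. This gives the R1-VI update
$$
v_{k+1}=\mathbf T(v_k)+\gamma H\,\langle d_k,\mathbf T(v_k)-v_k\rangle\mathbf 1 .\tag{1}
$$
Their main planning result [1, Thm. 3.3] is that (1) converges with rate $\gamma$, as VI does. They also observe that (1) generates the same greedy policies as VI. Yet an ergodic transition matrix with mixing time $\tau$ is nearly of rank one after $\tau$ steps. One would like the iteration count to depend on this time, for the optimal policy alone, instead of on $H$.

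Corrections along $\mathbf 1$ go back to MacQueen [2]; see also [3, 4]. If the optimal policy is unique and ergodic, relative values converge *asymptotically* at the rate $\gamma|\lambda_2|$, where $\lambda_2$ is the subdominant eigenvalue of that policy [5, 6]. Global bounds have involved further quantities. For a fixed weight $d$, Lee [7] bounds the rate of the Q-function version of (1) by a projected joint spectral radius over *all* policies. Mustafin, Sheng and Baumann [8] improve on $\gamma$ when the optimal policy is unique, unichain and aperiodic, by an amount that depends on the action gap. For average-reward problems, Zurek and Chen [9] obtain $O(\kappa\log(1/\varepsilon))$ iterations. They bound the condition number $\kappa$ by the largest mixing time over all policies, or in terms of a hitting time of an irreducible optimal policy. Worst-case hitting times on $n$ states are $\Omega(n)$, however fast the chain mixes.

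Other solvers do not give the desired bound either. With $n$ states, $m$ actions and $N$ nonzero transition probabilities, variance-reduced VI takes $\widetilde O(N+nmH^2)$ operations [10], and an interior-point method takes $\widetilde O(n^2m+n^{2.5})$ [11]. The primal-dual methods of [12, 13] require every policy to mix and are polynomial in $1/\varepsilon$.

**Contribution.** We keep the correction (1) and change the point at which it is applied. In particular,

1. we introduce *multiscale rank-one VI* (MR1-VI) and prove that, on every finite MDP, it retains the rate $\gamma$ and attains the global rate $1-1/\widetilde O(\tau^\star)$, where $\tau^\star$ is the smallest mixing time of an optimal policy (Theorem 3.2). That policy may be periodic or multichain, and its stationary distributions are arbitrary and unknown;
2. we show that $\widetilde O(\tau N)$ operations suffice to compete, to high precision, with all policies of mixing time at most $\tau$, whether or not one of them is optimal (Theorem 3.3);
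3. we prove that neither R1-VI nor any other method that combines Bellman residuals with constant shifts has such a rate (Theorem 4.1).

Several ingredients are borrowed. Updating states with large residual is the idea of prioritized sweeping [14] and of the pumping algorithm [15]. Rounding with a shared random offset appears in [16, 17]. Repairing potentials scale by scale with a random decomposition is in the spirit of [18]. The benchmark in item 2 is modeled on that of Kearns and Singh [19]. The new element is a step-size rule, with a matching readout rule, that corrects a recurrent class without locating it.

**Paper organization.** Section 2 fixes the setting. Section 3 describes MR1-VI and states its guarantees. Section 4 gives the lower bound, and Section 5 discusses limitations. The proofs are in Appendix A.

**Notations.** Inequalities, minima and scalar functions of vectors act entrywise. We write $e_s$ for a unit vector, $\mathbf 1$ for the all-one vector, and $\operatorname{sp}(f)=\max_sf(s)-\min_sf(s)$. For a distribution $d$, we put $\|f\|_d=\langle d,|f|\rangle$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. The symbol $O$ hides absolute constants, and $\widetilde O$ also hides polylogarithmic factors. A nonempty finite interval $W$ of positive integers has exactly one element divisible by the highest power of two. We denote it by $\operatorname{top}(W)$.

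## 2. Optimal control of MDPs

Let $(\mathcal S,\mathcal A,P,c,\gamma)$ be an MDP with $n$ states, $m$ actions, stage cost $c$ and discount factor $\gamma\in(0,1)$. Let $N\ge nm$ be the number of nonzero probabilities $P(s^+|s,a)$. Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P^\pi$ and value $v^\pi=c^\pi+\gamma P^\pi v^\pi$, and it is optimal if $v^\pi=v^\star$. The Bellman operator and its residual are
$$
[\mathbf T(v)](s)=\min_{a\in\mathcal A}\Big\{c(s,a)+\gamma\sum_{s^+}P(s^+|s,a)v(s^+)\Big\},\qquad r(v)=\mathbf T(v)-v .
$$
Arithmetic operations, comparisons and uniform random draws have unit cost, so an iteration of VI or R1-VI costs $O(N)$.

We use the following standard facts [2], [20, Ch. 6]. The operator $\mathbf T$ is monotone, and for all $v\in\mathbb R^n$, $\alpha\in\mathbb R$ and policies $\pi$,
$$
r(v+\alpha\mathbf 1)=r(v)-(1-\gamma)\alpha\mathbf 1,\qquad \mathbf T(v)-v^\pi\le\gamma P^\pi(v-v^\pi),\tag{2}
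$$
$$
v+H\min_s[r(v)](s)\,\mathbf 1\le v^\star\le v+H\max_s[r(v)](s)\,\mathbf 1 .\tag{3}
$$
Also, $\operatorname{sp}r(\mathbf T(v))\le\gamma\operatorname{sp}r(v)$ and $\|r(v)\|_\infty\le2\|v-v^\star\|_\infty$. Applying $\mathbf T$ to (3) shows that, for every distribution $d$,
$$
\big\|\mathbf T(v)+\gamma H\langle d,r(v)\rangle\mathbf 1-v^\star\big\|_\infty\le\gamma H\operatorname{sp}r(v).\tag{4}
$$
A *supersolution* is a vector $v$ with $\mathbf T(v)\le v$. Supersolutions are closed under $\mathbf T$ and under entrywise minima. A greedy policy $\pi$ for a supersolution $v$ satisfies $v^\star\le v^\pi\le v$.

Let $P^\pi_\infty$ be the Cesàro limit of the powers of $P^\pi$. The *mixing time* of $\pi$ is
$$
\tau(\pi)=\min\Big\{\tau\ge1:\ \Big\|\frac1\tau\sum_{j=1}^{\tau}(P^\pi)^j-P^\pi_\infty\Big\|_\infty\le\frac12\Big\}.\tag{5}
$$
It is finite for every policy. For an ergodic chain, it is at most eight times the usual total-variation mixing time. We write $\tau^\star$ for the minimum of $\tau(\pi)$ over optimal policies.

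## 3. Multiscale rank-one value iteration (MR1-VI)

The main subroutine, called an *epoch*, improves a supersolution $v$. Its other inputs are $\Delta>0$ and positive integers $\tau,L$ such that
$$
0\le v-\mathbf T(v)\le(1-\gamma)\Delta\mathbf 1,\qquad L\ge L_0+\log_2(nm\tau H),\tag{6}
$$
where $L_0$ is a sufficiently large absolute integer constant. The epoch uses the parameters
$$
R=L^5,\qquad K=\tau L^{30},\qquad X=2^{4L^2}\Delta ,
$$
and maintains a working vector $u$ and an upper bound $w$ on $v^\star$.

Its basic operation is a *pass*, which lifts the entries of $u$ one at a time, from far below to far above. Given a finite set of *sites* $Z\subset\mathbb R$ and a tolerance $\delta>0$, let
$$
\varphi(\xi)=\delta+\min_{z\in Z}|\xi-z| .
$$
Then $\mathrm{Pass}(u,Z,\delta)$ is the following procedure:
$$
\begin{array}{l}
x_1=-X\mathbf 1\\
\texttt{for } t=1,2,\dots\ \texttt{ while } \min_s x_t(s)<X/2\\
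\qquad s_t\in\arg\max\{[r(u+x_t)](s):x_t(s)<X\},\quad g_t=[r(u+x_t)](s_t)\\
\qquad w\leftarrow\min\{w,\ u+x_t+Hg_t\mathbf 1\}\\
\qquad x_{t+1}=x_t+\dfrac{\varphi(x_t(s_t))}{K+1}\,e_{s_t}\\
\texttt{endfor}
\end{array}\tag{7}
$$
The update of $w$ is a rank-one correction whose weight is concentrated on $s_t$. Steps are short near the sites and grow geometrically away from them, so each state moves only $\widetilde O(\tau)$ times. The greedy choice of $s_t$ makes a rapidly mixing recurrent class of an optimal policy travel as a block. Whenever the block crosses a site, $x_t$ approximates $v^\star-u$ on that class up to a constant.

The algorithm knows neither the classes nor their crossing times. Each state therefore chooses its own time at which to read $x_t$, and shared randomness makes almost all of a class choose the same time. For a scale $D>0$, the procedure $\mathrm{Stage}(u,D,\delta)$ is as follows.

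1. Put $\sigma=D/(24R)$ and $Z=\sigma\mathbb Z\cap[-2(R+1)D,\,2(R+1)D]$. Run $\mathrm{Pass}(u,Z,\delta)$.
2. Draw $i\in\{1,\dots,R\}$ and $\theta\in[0,1)$ uniformly and independently. Define $\operatorname{rd}(\xi)=\frac D4\lfloor 4\xi/D+\theta\rfloor$.
3. For each state $s$, let $W_s=\{t:|x_t(s)|\le2iD\}$. If this interval is nonempty, add $\operatorname{rd}\big(x_{\operatorname{top}(W_s)}(s)\big)$ to $u(s)$.

Within a class, a stage reduces errors of size at most $D$ to $D/2$, outside a set of very small stationary mass. Because of the rounding, it leaves much smaller errors unchanged. An epoch repeatedly goes through the scales from coarse to fine.

> **Algorithm 1:** $\mathrm{Epoch}(v,\Delta,\tau,L)$
>
> 1. Set $w=v$.
> 2. Perform $3L$ independent *runs*, each consisting of the following steps.
>    - Set $u=v$.
>    - For $j=0,\dots,3L-1$, perform *cycle* $j$: with $\delta_j=2^{-j}\Delta$, call $\mathrm{Stage}(u,D,13R\delta_j)$ for $D=2^{jL}\Delta,\ 2^{jL-1}\Delta,\dots,\delta_j/2$.
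>    - Call $\mathrm{Pass}(u,\{0\},2^{-3L}\Delta)$.
> 3. Return $v'=\mathbf T^{2L\tau}(w)$.

**Lemma 3.1 (One epoch).** *Under (6), Algorithm 1 uses $O(N\tau L^{47})$ operations and returns a supersolution $v'\le v$. For each policy $\pi$ with $\tau(\pi)\le\tau$ and $v^\pi\le v^\star+\Delta\mathbf 1$,*
$$
\Pr\big[v'\le v^\pi+2^{-L}\Delta\mathbf 1\big]\ge1-2^{-2L}.
$$

Since $\tau^\star$ is unknown, the complete algorithm interleaves several guesses and selects among their results by the residual.

> **Algorithm 2:** MR1-VI
>
> **Input:** the MDP and any $v_0\in\mathbb R^n$.
>
> 1. Set $L=L_0+\lceil\log_2(2nmH^2)\rceil$.
> 2. For each power of two $\tau\in[1,2H]$, create a thread that starts from $v=v_0+H\max_s[r(v_0)](s)\mathbf 1$. While $r(v)\ne0$, the thread computes $v'=\mathrm{Epoch}(v,H\|r(v)\|_\infty,\tau,L)$, and *accepts* $v'$ as its new $v$ if $\|r(v')\|_\infty\le\frac12\|r(v)\|_\infty$.
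> 3. For $k=0,1,\dots$:
>    - advance the next thread, in cyclic order, by $N$ operations;
>    - let $\hat v_k$ have the least residual span among $v_0,\mathbf T(v_0),\dots,\mathbf T^k(v_0)$ and all vectors accepted so far;
>    - set $v_{k+1}=\mathbf T(\hat v_k)+\gamma H\langle d_k,r(\hat v_k)\rangle\mathbf 1$, with any distribution $d_k$, for example the power-method estimate of [1].

Keeping a running best vector makes each iteration cost $O(N)$, as for R1-VI.

**Theorem 3.2 (Convergence of MR1-VI).** *Consider any finite MDP and any $v_0$. Let $\rho_0=\operatorname{sp}r(v_0)$, and let $v_k^{\rm R1}$ be the R1-VI iterates from $v_0$. For every $k\ge1$, the iterates of Algorithm 2 always satisfy*
$$
\|v_k-v^\star\|_\infty\le H\min\big\{\gamma^k\rho_0,\ 4\|v^{\rm R1}_{k-1}-v^\star\|_\infty\big\}.\tag{8}
$$
*Moreover, with $L=O(\log(2nmH))$ as in the algorithm,*
$$
\mathbb E\,\|v_k-v^\star\|_\infty\le2H\rho_0\exp\Big(-\frac{k}{\tau^\star L^{50}}\Big).\tag{9}
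$$

By (8), MR1-VI has the rate of [1, Thm. 3.3] and inherits every sharper linear rate that holds for R1-VI. By (9), expected error $\varepsilon$ is reached after $\widetilde O(\tau^\star N\log(2H\rho_0/\varepsilon))$ operations. The discount factor enters this count only through logarithms.

The comparison policy in Lemma 3.1 need not be optimal. This gives a guarantee even when all optimal policies mix slowly.

**Theorem 3.3 (Competing with rapidly mixing policies).** *Let the costs lie in $[0,1]$, and let an integer $\tau\ge1$ and $\varepsilon\in(0,1)$ be given. In $O\big(N\tau\log^{47}(2nm\tau H/\varepsilon)\big)$ operations, one can compute a deterministic policy $\hat\pi$ such that, with probability at least $1-\varepsilon$,*
$$
v^{\hat\pi}\le v^\pi+\varepsilon\mathbf 1\qquad\text{for all policies $\pi$ with }\tau(\pi)\le\tau .
$$

## 4. Comparison with first-order algorithms

No analysis of the unmodified update (1) can give (9). Consider any method whose iterates satisfy
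$$
v_{k+1}\in v_0+\operatorname{span}\{\mathbf 1,r(v_0),\dots,r(v_k)\}.\tag{10}
$$
This covers R1-VI with any weights $d_k$. It also covers relaxed, Nesterov, Anderson and anchored VI, if each point at which $\mathbf T$ is evaluated counts as an iterate. The proof of the next result adds one action to a chain of the kind used in [21, 22].

**Theorem 4.1 (Lower bound).** *Let $q\ge1$ be an integer and let $H>2q$. There is a deterministic MDP with $q+1$ states and two actions whose unique optimal policy has a rank-one transition matrix, so that $\tau^\star=1$. For this MDP, there is an initial point with $\|v_0-v^\star\|_\infty=2q$ and $\rho_0\le3$ from which every method satisfying (10) has*
$$
\|v_k-v^\star\|_\infty\ge q-k,\qquad k=0,\dots,q .
$$

For $H=3q$, these methods need $\Omega(n)=\Omega(H)$ iterations to reduce the initial error by a factor of four. By Theorem 3.2, MR1-VI needs only $\operatorname{polylog}(n)$ iterations of the same cost.

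## 5. Limitations and future research directions

First, the exponents and the constant $L_0$ were chosen to keep the proof short. They are far too large for practical use, and we make no empirical claim. When $\tau^\star$ is large, the solvers of [10, 11] can also have better asymptotic bounds.

Second, a pass is sequential and a stage is randomized, whereas R1-VI is deterministic and updates all states in parallel. We do not know whether randomization is needed for (9). We count arithmetic operations and do not analyze rounding errors.

Finally, the results concern planning. A pass compares exact residuals, so the argument does not improve the guarantee for rank-one Q-learning in [1, Thm. 4.2].

## Appendix A. Technical proofs

### A.1. Proof of Lemma 3.1

By (3) and (6), $v^\star\le v\le v^\star+\Delta\mathbf 1$. A stage changes each entry of $u$ by at most $(2R+\frac14)D$. Summing over scales and cycles gives $\|u-v\|_\infty\le2^{3L^2}\Delta$ throughout a run. Since $K\le2^{2L}$ and $L\ge L_0$, every call of (7) satisfies
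$$
\|u-v\|_\infty+\Delta\le\frac X{8K},\qquad Z\subset\Big[-\frac X4,\frac X4\Big],\qquad |Z|\le100R^2,\qquad 2^{-3L}\Delta\le\delta\le\frac X8 .\tag{11}
$$
Cycle $j$ has $jL+j+2\le4L^2$ stages, so a run has at most $12L^3$ stages. For a given pass, let $\bar t$ be the number of moves, and put $G_t=\min_{t'\le t}g_{t'}$ for $t\le\bar t$.

We start with the properties of a pass that do not involve $\pi$.

**Lemma A.1.** *Every pass has the following properties.*

*(a) It costs $O(N\tau L^{43})$ operations, and $\bar t+1\le2^{2L}$.*

*(b) The vector $w$ remains a supersolution. After the pass, $w\le u+x_t+HG_t\mathbf 1$ for all $t\le\bar t$.*

*(c) For all $t\le\bar t$, we have $r(u+x_t)\ge G_t\mathbf 1-\varphi(x_t)/K$.*

*Proof.* (a) Consider a move from $\xi$ of length $\lambda=\varphi(\xi)/(K+1)$. Since $\varphi$ is 1-Lipschitz,
$$
K\lambda\le\varphi\le(K+2)\lambda\quad\text{on }[\xi,\xi+\lambda].\tag{12}
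$$
The integral of $1/\varphi$ over the move is thus at least $1/(K+2)$. All moves of a state, except possibly the last, stay in $[-X,X]$. Hence each state moves at most
$$
1+(K+2)\int_{-X}^X\frac{d\xi}{\varphi(\xi)}\le1+2(K+2)|Z|\ln(1+2X/\delta)=O(\tau L^{42})
$$
times. As $n\tau\le2^L$, this gives $\bar t+1\le2^{2L}$.

Store the action values of $u+x_t$ in one heap per state, and the residuals of the states with $x_t(s)<X$ in another heap. A move of $s^+$ changes its own residual and the action values of the pairs $(s,a)$ with $P(s^+|s,a)>0$. Each change costs $O(L)$, which gives the stated total.

The update of $w$ is done lazily. Because $x_t$ is nondecreasing,
$$
\min_{t\le\bar t}\{x_t(s)+Hg_t\}=\min_{t\le\bar t}\{x_t(s)+HG_t\}.\tag{13}
$$
Because $G_t$ is nonincreasing, the right side needs to be evaluated only when $s_t=s$ and at $t=\bar t$.

(b) Fix $t\le\bar t$ and put $U=u+x_t+Hg_t\mathbf 1$. By (2), $[\mathbf T(U)](s)\le U(s)$ whenever $x_t(s)<X$.

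Let $s'$ minimize $f=u+x_t-v^\star$. We have $\min_s x_t(s)<X/2$, and $\operatorname{sp}(u-v^\star)\le X/4$ by (11). Hence $x_t(s')<X$. Monotonicity gives $\mathbf T(u+x_t)\ge v^\star+\gamma f(s')\mathbf 1$, so $g_t\ge-(1-\gamma)f(s')$. At a state with $x_t(s)\ge X$, it follows that
$$
U(s)-v^\star(s)\ge f(s)-f(s')\ge X/4\ge\Delta,
$$
and so $U(s)\ge v(s)$.

At every state, therefore, $\min\{\mathbf T(v),\mathbf T(U)\}\le\min\{v,U\}$. By monotonicity, $\min\{v,U\}$ is a supersolution. Since $w\le v$, so is $\min\{w,U\}$. The second claim follows from (13).

(c) Lifting other states cannot decrease the residual at $s$. Suppose that $s$ last moved at time $t'<t$, by $\lambda$. Its residual at time $t$ is then at least $g_{t'}-\lambda$, and $\lambda\le\varphi(x_t(s))/K$ by (12). If $s$ has not moved, its residual is at least $g_1-\operatorname{sp}r(u)$. By (11), $\operatorname{sp}r(u)\le X/(2K)\le\varphi(-X)/K$. ∎

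An epoch has $O(L^4)$ passes. The readout in a stage can be done from each state's list of moves, within the cost of the pass. This proves the deterministic claims of Lemma 3.1.

Now fix $\pi$ as in that lemma and write $P=P^\pi$. Note that $\|v-v^\pi\|_\infty\le\Delta$. Let $Q$ be the average in (5) at time $\tau(\pi)$. Since $QP_\infty=P_\infty Q=P_\infty^2=P_\infty$, for every $\ell\ge1$ we have
$$
\|Q^\ell-P_\infty\|_\infty=\|(Q-P_\infty)^\ell\|_\infty\le2^{-\ell}.\tag{14}
$$
Also, $Q^\ell$ is a convex combination of powers $P^j$ with $j\le\ell\tau$.

Fix one recurrent class of $P$, with stationary distribution $d$. The matrix $P$ is nonexpansive in $\|\cdot\|_d$. Call a pass *decisive* if
$$
\langle d,\ u+x_t+HG_t\mathbf 1-v^\pi\rangle\le0\quad\text{for some }t\le\bar t .
$$
After a decisive pass, $\langle d,w-v^\pi\rangle\le0$ for the rest of the epoch. An *error vector* of $u$ is any vector of the form $y=u-v^\pi-b\mathbf 1$ with $b\in\mathbb R$.

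The next lemma shows that a pass that is not decisive recovers the error at every site.

**Lemma A.2.** *Suppose that a pass is not decisive and that $u$ has an error vector $y$ with $\|y\|_d\le\delta$. There are times $t_z\le\bar t$, nondecreasing in $z\in Z$, such that*
$$
\|y+x_{t_z}-z\mathbf 1\|_d\le100L^{-28}\delta .\tag{15}
$$
*Moreover, $\langle d,w-v^\pi\rangle\le H\delta$ after the pass.*

*Proof.* For $t\le\bar t$, define
$$
f=u+x_t-v^\pi,\qquad f^\circ=f-\langle d,f\rangle\mathbf 1,\qquad \psi=G_t\mathbf 1+(I-\gamma P)f,\qquad \Phi_t=\|\varphi(x_t)\|_d/K .
$$
By (2) and Lemma A.1(c), $\psi\le G_t\mathbf 1-r(u+x_t)\le\varphi(x_t)/K$. As the pass is not decisive,
$$
0<(1-\gamma)\langle d,\ u+x_t+HG_t\mathbf 1-v^\pi\rangle=\langle d,\psi\rangle\le\Phi_t .\tag{16}
$$
The vector $(I-\gamma P)f^\circ=\psi-\langle d,\psi\rangle\mathbf 1$ thus has $d$-mean zero and is at most $\varphi(x_t)/K$. Its norm is twice that of its positive part, so
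$$
(1-\gamma)\|f^\circ\|_d\le\|(I-\gamma P)f^\circ\|_d\le2\Phi_t .
$$
Writing $I-P=(I-\gamma P)-(1-\gamma)P$ gives $\|(I-P)f^\circ\|_d\le4\Phi_t$.

Take $\ell=5L^2$. Telescoping gives $\|f^\circ-Q^\ell f^\circ\|_d\le4\ell\tau\Phi_t$. On the support of $d$, we have $Q^\ell f^\circ=(Q^\ell-P_\infty)f$. Since $\|f\|_\infty\le3X$, (14) and (11) give $\|Q^\ell f^\circ\|_d\le3X2^{-\ell}\le\delta/K\le\Phi_t$. Hence
$$
\|f^\circ\|_d\le(4\ell\tau+1)\Phi_t .\tag{17}
$$

The means $\mu_t=\langle d,y+x_t\rangle$ satisfy $0\le\mu_{t+1}-\mu_t\le\Phi_t$, with $\mu_1<-X/4$ and $\mu_{\bar t+1}>X/4$. Let $t_z$ be the last time at which $\mu_t\le z$, and let $a$ denote the left side of (15). Since $y+x_t-\mu_t\mathbf 1=f^\circ$ and $|\mu_{t_z}-z|\le\Phi_{t_z}$, (17) gives $a\le5\ell\tau\Phi_{t_z}$.

On the other hand, $z$ is a site, so
$$
K\Phi_{t_z}\le\delta+\|x_{t_z}-z\mathbf 1\|_d\le2\delta+a .
$$
Together these give $a\le25L^{-28}(2\delta+a)$, which implies (15). Finally, $\Phi_{t_z}\le3\delta/K\le\delta$, and the last claim follows from (16) and Lemma A.1(b). ∎

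Monotonicity of $x_t$ now extends this control to all times between two sites.

**Lemma A.3.** *Suppose that the pass of $\mathrm{Stage}(u,D,\delta)$ satisfies the hypotheses of Lemma A.2. There is a set $\mathcal E\subset\mathcal S$ with $d(\mathcal E)=O(L^{-13}\delta/D)$ for which the following holds. With probability at least $1-5L/R$ over $(i,\theta)$, the updated $u$ has an error vector $y'$ such that*

*(a) $|y'(s)-y(s)|\le5RD$ for all $s$;*

*(b) $|y'(s)|\le D/2$ if $s\notin\mathcal E$ and $|y(s)|\le D$;*

*(c) $y'(s)=y(s)$ if $s\notin\mathcal E$ and $|y(s)|\le\sigma$.*

*Proof.* Let $\mathcal E$ consist of the states with $|y(s)+x_{t_z}(s)-z|>\sigma$ for some $z\in Z$. By (15) and Markov's inequality,
$$
d(\mathcal E)\le100|Z|L^{-28}\delta/\sigma=O(R^3L^{-28}\delta/D)=O(L^{-13}\delta/D).
$$
Call $s$ *regular* if $s\notin\mathcal E$ and $|y(s)|\le D$. A regular state satisfies $|x_{t_z}(s)-z|<2D$ at every site.

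Consider the nested nonempty integer intervals $I_h=[t_{-2hD},\,t_{2hD}]$ for $h=0,\dots,R+1$. Since $x_t(s)$ is nondecreasing, every regular state has
$$
I_{i-1}\subset W_s\subset I_{i+1}.
$$
Whenever $\operatorname{top}(I_h)$ changes as $h$ grows, the power of two dividing it strictly increases. By Lemma A.1(a), there are at most $2L$ changes. Each affects at most two values of $i$. With probability at least $1-4L/R$, therefore, $\operatorname{top}(I_{i-1})=\operatorname{top}(I_{i+1})=:t^*$. In that case $\operatorname{top}(W_s)=t^*$ for all regular states.

Fix such an $i$. Since $t^*\in I_{i-1}$, there is a site $z$ with $|z|\le2RD$ and $t_z\le t^*\le t_{z+\sigma}$. It can be chosen independently of $\theta$. Comparing $x_{t^*}$ with $x_{t_z}$ and $x_{t_{z+\sigma}}$ gives
$$
|y(s)+x_{t^*}(s)-z|\le2\sigma\qquad(s\notin\mathcal E).\tag{18}
$$
Define $y'$ by adding to $y$ the change in $u$ and subtracting $\operatorname{rd}(z)\mathbf 1$. Both terms have entries of absolute value at most $(2R+\frac14)D$, which proves (a).

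For a regular state, $y'(s)=y(s)+\operatorname{rd}(x_{t^*}(s))-\operatorname{rd}(z)$. Any two values of $\operatorname{rd}(\xi)-\xi$ differ by less than $D/4$. Thus (18) gives $|y'(s)|\le2\sigma+D/4\le D/2$, proving (b).

If also $|y(s)|\le\sigma$, then $|x_{t^*}(s)-z|\le3\sigma$. The function $\operatorname{rd}$ is constant on $[z-3\sigma,z+3\sigma]$ except with probability $24\sigma/D=1/R$. This proves (c), and the total failure probability is at most $(4L+1)/R\le5L/R$. ∎

We next combine the stages of a run.

**Lemma A.4.** *With probability at least $1/2$, the passes of a single run ensure that $\langle d,w-v^\pi\rangle\le2^{-2L}\Delta$.*

*Proof.* Follow the run until a pass is decisive or the random event in Lemma A.3 fails. In the first case the conclusion holds. We claim that, as long as neither has happened, the error bound required by Lemma A.2 holds at each stage, and cycle $j$ starts with an error vector $y^0$ satisfying
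$$
\|y^0\|_d\le\delta_j,\qquad\|y^0\|_\infty\le2^{jL}\Delta .\tag{19}
$$
For $j=0$, take $y^0=v-v^\pi$.

Assume (19) for cycle $j$, and update the error vector as in Lemma A.3. Within this cycle, call a state *lost* from the first stage in which it belongs to $\mathcal E$. Consider the error $y$ just before the stage of scale $D$, assuming that the lemma applied to the earlier stages of the cycle.

A state that is not lost has $|y(s)|\le D$, by (19) and part (b). If its error has changed, let $D'\ge2D$ be the scale of the first change. By part (c), $|y^0(s)|>D'/(24R)$. Whether or not it has changed, we obtain
$$
|y(s)|\le\min\{D,\ 12R|y^0(s)|\}.\tag{20}
$$

A state lost at scale $D'$ entered that stage with error at most $D'$. By part (a), its error for the rest of the cycle is at most $D'+5R(D'+D'/2+\cdots)\le11RD'$. The states lost at that stage therefore contribute at most
$$
11RD'\cdot O\big(L^{-13}\cdot13R\delta_j/D'\big)=O(L^{-3}\delta_j)
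$$
to $\|y\|_d$. There are at most $4L^2$ stages in the cycle, so all lost states together contribute $O(\delta_j/L)\le\delta_j/4$.

With (20), this gives $\|y\|_d\le12R\delta_j+\delta_j/4\le13R\delta_j$. This is the bound required for the stage of scale $D$, so the induction over stages continues.

The last stage has $D=\delta_j/2$. After it, the states that are not lost have error at most $\delta_j/4$, and hence $\|y\|_d\le\delta_j/2$. By part (a), $\|y\|_\infty\le(1+10R)2^{jL}\Delta\le2^{(j+1)L}\Delta$. This proves (19) for $j+1$, and thus the claim.

Conditionally on the past and on its pass, each stage that we follow fails with probability at most $5L/R$. The total failure probability is at most $12L^3\cdot5L/R=60/L\le1/2$. If no stage fails and no pass is decisive, the final pass starts with $\|y\|_d\le2^{-3L}\Delta$. Lemma A.2 then gives $\langle d,w-v^\pi\rangle\le H2^{-3L}\Delta\le2^{-2L}\Delta$. ∎

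We can now finish the proof of Lemma 3.1. The $3L$ runs are independent, $w$ only decreases, and $P$ has at most $n\le2^L$ recurrent classes. With probability at least $1-2^{-2L}$, the final $w$ therefore satisfies the conclusion of Lemma A.4 for every class.

Put $h=w-v^\pi$, so that $\|h\|_\infty\le\Delta$. Each row of $P_\infty$ is a mixture of the stationary distributions of the classes. On the event above, (14) gives
$$
Q^{2L}h\le P_\infty h+2^{-2L}\Delta\mathbf 1\le2^{1-2L}\Delta\mathbf 1\le2^{-L}\Delta\mathbf 1 .
$$
For each state $s$, some $j\le2L\tau$ thus has $[P^jh](s)\le2^{-L}\Delta$. Since $w$ is a supersolution, $v'\le\mathbf T^j(w)$. Iterating (2), we conclude that
$$
v'(s)-v^\pi(s)\le\gamma^j[P^jh](s)\le2^{-L}\Delta .\qquad∎
$$

### A.2. Proof of Theorem 3.2

By (4) and the choice of $\hat v_{k-1}$,
$$
\|v_k-v^\star\|_\infty\le\gamma H\operatorname{sp}r(\hat v_{k-1})\le\gamma H\operatorname{sp}r(\mathbf T^{k-1}(v_0)).\tag{21}
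$$
The last span is at most $\gamma^{k-1}\rho_0$. By induction from (1) and (2), $v^{\rm R1}_{k-1}$ differs from $\mathbf T^{k-1}(v_0)$ by a multiple of $\mathbf 1$. The same span therefore equals $\operatorname{sp}r(v^{\rm R1}_{k-1})\le4\|v^{\rm R1}_{k-1}-v^\star\|_\infty$. This proves (8).

If $\tau^\star>H$, then (9) follows from (8) and $\gamma^k\le e^{-k/H}$. Otherwise, consider the thread with $\tau^\star\le\tau<2\tau^\star$. Its initial vector is a supersolution with residual norm $\rho_0$, and all its epochs satisfy (6).

Apply Lemma 3.1 to an optimal policy with mixing time $\tau^\star$. Since $v^\star\le\mathbf T(v')\le v'$, each epoch gives, with conditional probability at least $1/2$,
$$
\|r(v')\|_\infty\le\|v'-v^\star\|_\infty\le2^{-L}H\|r(v)\|_\infty\le\tfrac12\|r(v)\|_\infty .
$$
The thread's residual norm never increases, so after $p$ epochs its expectation is at most $(3/4)^p\rho_0$. If the residual reaches zero, we regard it as remaining zero.

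There are at most $L$ threads. An epoch of this thread therefore takes $O(\tau^\star L^{48})$ iterations, which is at most $\tau^\star L^{49}$ for large $L_0$. The residual span of a supersolution is at most its residual norm. The first inequality in (21) now gives
$$
\mathbb E\|v_k-v^\star\|_\infty\le H\rho_0\,(3/4)^{\lfloor k/(\tau^\star L^{49})\rfloor}\le2H\rho_0\,e^{-k/(\tau^\star L^{50})}.\qquad∎
$$

### A.3. Proof of Theorem 3.3

Run Algorithm 1 with $v=H\mathbf 1$, $\Delta=H$ and $L=L_0+\lceil\log_2(2nm\tau H/\varepsilon)\rceil$. Then (6) holds, every policy satisfies $v^\pi\le v^\star+\Delta\mathbf 1$, and $2^{-L}\Delta\le\varepsilon/2$. Let $\hat\pi$ be a deterministic greedy policy for the output $v'$, so that $v^{\hat\pi}\le v'$.

If no policy has mixing time at most $\tau$, there is nothing to prove. Otherwise, for each state $s$, fix such a policy whose value at $s$ is within $\varepsilon/2$ of the infimum over all such policies. Apply Lemma 3.1 to these $n$ policies. All $n$ conclusions hold except with probability $n2^{-2L}\le\varepsilon$, and together they give the claim. ∎

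### A.4. Proof of Theorem 4.1

Take the states $0,\dots,q$. The action *home* moves to state $0$ at cost $0$. At a state $i<q$, the action *forward* moves to $i+1$ at cost $1-2(i+1)/H>0$. At state $q$, it stays in place at cost $1$. Thus $v^\star=0$, and the only optimal policy always goes home. Its transition matrix is $\mathbf 1e_0^\top$.

Let $v_0(i)=-2i$. Suppose that $v-v_0$ equals a constant $\alpha$ on $\{0,\dots,j\}$. At a state $i<j$, the residual of *forward* is $-1-(1-\gamma)\alpha$, and that of *home* is $2i-(1-\gamma)\alpha$. Hence $r(v)$ is constant on $\{0,\dots,j-1\}$.

In particular, $r(v_0)=-1$ at all states below $q$. Also, $[r(v_0)](q)=1+2q/H<2$, so $\rho_0\le3$.

By induction from (10), $v_k-v_0$ is constant on $\{0,\dots,q-k\}$. Therefore $v_k(0)-v_k(q-k)=2(q-k)$, which gives $\|v_k-v^\star\|_\infty\ge q-k$. ∎

## References

[1] A. S. Kolarijani, T. Ok, P. Mohajerin Esfahani and M. A. Sharif Kolarijani. Rank-one modified value iteration. arXiv:2505.01828, 2025.

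[2] J. MacQueen. A modified dynamic programming method for Markovian decision problems. *J. Math. Anal. Appl.*, 14, 1966.

[3] D. P. Bertsekas. Generic rank-one corrections for value iteration in Markovian decision problems. *Oper. Res. Lett.*, 17, 1995.

[4] J. Lee, A. Rakhsha, E. K. Ryu and A.-m. Farahmand. Deflated dynamics value iteration. Preprint, 2024.

[5] T. E. Morton and W. E. Wecker. Discounting, ergodicity and convergence for Markov decision processes. *Management Science*, 23, 1977.

[6] R. L. Bray. Strong convergence and dynamic economic models. *Quantitative Economics*, 10, 2019.

[7] D. Lee. Switching-geometry analysis of deflated Q-value iteration. arXiv:2605.10811, 2026.

[8] A. Mustafin, X. Sheng and D. Baumann. Revisiting value iteration: Unified analysis of discounted and average-reward cases. arXiv:2510.23914, 2025.

[9] M. Zurek and Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.

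[10] Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Truncated variance reduced value iteration. *NeurIPS*, 2024.

[11] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.

[12] M. Wang. Primal-dual $\pi$ learning: Sample complexity and sublinear run time for ergodic Markov decision problems. arXiv:1710.06100, 2017.

[13] Y. Jin and A. Sidford. Efficiently solving MDPs with stochastic mirror descent. arXiv:2008.12776, 2020.

[14] A. W. Moore and C. G. Atkeson. Prioritized sweeping: Reinforcement learning with less data and less time. *Machine Learning*, 13, 1993.

[15] E. Boros, K. Elbassioni, V. Gurvich and K. Makino. A pumping algorithm for ergodic stochastic mean payoff games with perfect information. *IPCO*, 2010.

[16] M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Comput. Syst. Sci.*, 58, 1999.

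[17] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[18] A. Bernstein, D. Nanongkai and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *FOCS*, 2022.

[19] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

[20] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[21] V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. arXiv:1905.09963, 2019.

[22] J. Lee and E. K. Ryu. Accelerating value iteration with anchoring. arXiv:2305.16569, 2023.
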